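\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{The Exact Constant in the $O(1/k)$ Rate of Span Algorithms for Constrained Networked Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best constant in the $O(1/k)$ rate for convex optimal consensus and for convex resource allocation with identity coupling, both under non-identical set constraints. We consider span algorithms, whose agents may use any number of local projections and gradients between communication rounds. The mixing matrix has unit row and column sums and contracts disagreement by a factor $\rho<1$. Let $\chi=(1+\rho)/(1-\rho)$. In the worst case over such networks of any size and problems of any dimension, the least normalized Lagrangian gap after $T$ rounds is asymptotic to $\sqrt{\chi}/(2T)$ for symmetric matrices and to $\chi/(2T)$ for general ones. The constants are the same for the two problems, and the lower bounds hold with zero objectives and affine sets. One constant step-size scheme attains them when local proximal steps are solved exactly. With a single gradient and projection per round, its bound grows only by a term independent of the network. The same constants are shown to be optimal for Lipschitz convex objectives on a common ball.
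\end{abstract}

\section{Introduction}

Optimal consensus and resource allocation are two basic problems of networked optimization. In the first, the agents must agree on one decision. In the second, their decisions must add up to a given demand. Each agent often has a private constraint set onto which it alone can project. Projection-based algorithms for this setting are given in \cite{nop,lcf,yhl}.

Huang, Meng, Sun and Ren \cite{hmsr} treated both problems as constrained saddle-point problems. They derived distributed optimistic gradient (OGDA) and extra-gradient (EG) algorithms for undirected graphs, with constant step-sizes and an ergodic rate $O(1/k)$. Their unified treatment raises three questions. How much faster can a projection-based algorithm be? Are the two problems equally hard? What is the cost of allowing directed links?

The known lower bounds for related problems determine orders of magnitude. Let $\chi$ be the condition number of the network and $T$ the number of communication rounds. For Lipschitz convex objectives, the order $1/T$ on complete graphs was established in \cite{as}. The authors of \cite{sbblm} obtained the order $\sqrt{\chi}/T$ on undirected graphs, with an algorithm related to that of \cite{llz}. When local computation is free, their Theorems 3 and 4 place the leading constant between $1/216$ and $1$. The authors of \cite{kbgf} obtained the order $\chi/T$ on time-varying graphs. For fixed directed graphs, \cite{lhxy} gave a lower bound for nonconvex problems by using highly unbalanced weights. Bounds under affine constraints appear in \cite{ynrg}. The usual proof splits a chain-like function between two distant groups of agents, and it leaves a constant-factor gap. To our knowledge, the exact constant has not been published for either set-constrained problem, or in the settings of \cite{sbblm,kbgf}.

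We answer the three questions for span algorithms, the model used in \cite{sbblm,kbgf}. The worst case is taken over all dimensions and all balanced networks with condition number at most $\chi$, and resource allocation is taken with identity coupling. Put $\tau=\sqrt{\chi}$ for undirected networks and $\tau=\chi$ for directed ones. The contributions are as follows.
\begin{enumerate}
\item[\textbf{c1)}] For both problems, we construct fixed networks and affine sets on which every span algorithm has normalized constraint violation at least $(1-o(1))\tau/(2T)$.

\item[\textbf{c2)}] We give a unified constant step-size scheme whose normalized gap is at most $\tau/(2(T+1))$ with exact local proximal steps. Hence $\tau/2$ is the optimal constant. It is also optimal for the Lipschitz problem of \cite{sbblm} on a ball, with the error measured at the average output.

\item[\textbf{c3)}] A version with one gradient and one projection per round has the same network term, and with strict damping it converges exactly whenever a saddle point exists. In comparison, the consensus algorithms of \cite{hmsr} miss the optimal constant by a factor of at least $4\sqrt{\chi}$ on hypercubes, and they can diverge if run on a directed ring.
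\end{enumerate}

Section II describes the problems and the algorithm class. Section III states the lower bound, and Section IV gives the matching algorithms. Two examples follow in Section V and conclusions in Section VI. The proofs are in the Appendix.

\section{Preliminaries and formulation}
Notation: Let $J=\frac1N\bm 1\bm 1^{\mathrm T}$ and $\Pi=I-J$. An $N\times N$ matrix acts on $x=\mathrm{col}(x_i)_{i=1}^N\in\mathbb R^{Nm}$ through its Kronecker product with $I_m$. We write $\Vert\cdot\Vert$ for Euclidean and operator norms, $\Vert x\Vert_B^2=\langle x,Bx\rangle$, $B^\dagger$ for the pseudoinverse, and $\mathcal P_\Omega$ for the projection onto $\Omega$. Complex inner products are conjugate-linear in the first argument.

\subsection{Problem Formulation}
Agent $i$ holds a function $f_i$ and a set $\Omega_i\subseteq\mathbb R^m$. With $f(x)=\sum_i f_i(x_i)$ and $\Omega=\prod_i\Omega_i$, the optimal consensus problem is
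\begin{align}\label{con}
\min_{x\in\Omega}f(x),\quad\text{s.t. }x_1=\cdots=x_N,
\end{align}
and the resource allocation problem is
\begin{align}\label{all}
\min_{x\in\Omega}f(x),\quad\text{s.t. }x_1+\cdots+x_N=0.
\end{align}
In \eqref{all}, $x_i$ is the allocation of agent $i$ minus its local demand. This is the allocation problem of \cite{hmsr} with identity coupling matrices.

\begin{Assumption}
Each $\Omega_i$ is closed and convex. Each $f_i$ is convex on $\mathbb R^m$ with an $\ell$-Lipschitz gradient. There is a solution $x^*$ with $\Vert x^*\Vert\le R$.
\end{Assumption}

\begin{Assumption}
Agent $j$ can send to agent $i$ exactly when $W_{ij}\ne0$, where $W\bm 1=W^{\mathrm T}\bm 1=\bm 1$ and $\Vert W-J\Vert\le\rho$ for a known $\rho\in(0,1)$.
\end{Assumption}

The \emph{directed class} consists of all such $W$, and the \emph{undirected class} of the symmetric ones. Define
\begin{align*}
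\chi=\frac{1+\rho}{1-\rho},\qquad
\tau=\begin{cases}\sqrt\chi,&\text{undirected class},\\ \chi,&\text{directed class}.\end{cases}
\end{align*}
For example, if an undirected Laplacian $L$ has eigenvalues $0<\lambda_2\le\cdots\le\lambda_N$, then $W=I-2L/(\lambda_2+\lambda_N)$ gives $\chi=\lambda_N/\lambda_2$.

\subsection{Unified Complexity Framework}
Both problems minimize $f$ over $\Omega\cap\mathcal C$, where $\mathcal C$ is the range of $J$ in \eqref{con} and the range of $\Pi$ in \eqref{all}. Their Lagrangian is $\mathcal L(x,v)=f(x)-\langle v,x\rangle$ on $\Omega\times\mathcal C^\perp$. For $r>0$ and $x\in\Omega$, define
\begin{align*}
\Gap_r(x)&=\max_{v\in\mathcal C^\perp,\,\Vert v\Vert\le r}\mathcal L(x,v)-f(x^*)\\
&=f(x)-f(x^*)+r\dist(x,\mathcal C).
\end{align*}

\begin{Remark}
If $(x^*,v^*)$ is a saddle point and $r\ge2\Vert v^*\Vert$, then $\Gap_r(x)$ bounds both $|f(x)-f(x^*)|$ and $\frac r2\dist(x,\mathcal C)$. The rate in \cite{hmsr} is stated for the value of an augmented Lagrangian. That value alone does not measure feasibility: for $f=0$ it equals $v^{\mathrm T}Lx+\frac12x^{\mathrm T}Lx$, which vanishes at $v=-x/2$ for every $x$.
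\end{Remark}

\begin{Definition}\label{span}
Let $\mathcal M_i^{-1}=\{0\}$. For $k\ge0$, let $\mathcal M_i^k$ be the smallest linear subspace of $\mathbb R^m$ that contains $\mathcal M_j^{k-1}$ whenever $j=i$ or $W_{ij}\ne0$, and that is mapped into itself by $\mathcal P_{\Omega_i}$ and $\nabla f_i$. A \emph{span algorithm} with $T$ rounds outputs $x_i\in\mathcal M_i^T\cap\Omega_i$ at each agent $i$.
\end{Definition}

Local work and message sizes are unlimited. Agents need not use the weights $W_{ij}$, and their coefficients may depend on the agent, the time and the whole instance. Let $\mathcal E_T$ be the infimum, over span algorithms with $T$ rounds, of the worst value of $\Gap_r$. The worst case ranges over all $N$, $m$ and $\ell$, all $W$ in the chosen class, and all instances of the chosen problem that satisfy Assumption 1.

\section{Lower Bound for Both Problems}

\subsection{Design of the hard instances}
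A hard instance is a product of blocks indexed by an angle $\theta$ and a number $w$ with $|w|<\rho$. The number $w$ is real for the undirected class and complex for the directed class. In each block, almost every agent receives a unit vector
\begin{align}\label{ti}
t_i=(\cos\theta,\ \sin\theta\,\phi_i(w)).
\end{align}
Its set is a line parallel to $t_i$ for problem \eqref{con}, and a hyperplane normal to $t_i$ for problem \eqref{all}.

We build the network and the vectors $\phi_i(w)$ together. Most pairs of vectors are nearly orthogonal. For agents at distance $k\le T$, however, the inner product is a polynomial in $w$ of degree at most $k$ that equals one at $w=1$. Every computation of a span algorithm is then described by polynomials, and both problems reduce to the same extremal problem.

Turning an extremal polynomial into a hard instance follows Nemirovsky \cite{nem}. Our spectral estimate for the network is that of the zig-zag product \cite{rvw}. Prescribing short-range correlations on an expander is in the spirit of \cite{cmm}.

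\subsection{Main lower bound}
The next theorem is proved in Appendix A.

\begin{Theorem}\label{lower}
Fix $\rho\in(0,1)$ and one of the two network classes. There are numbers $\mu_T$ satisfying
\begin{align}\label{mu}
\mu_T\ge\frac{\tau}{6(T+2\tau)},\qquad\liminf_{T\to\infty}T\mu_T\ge\frac\tau2
\end{align}
with the following property. For each of \eqref{con} and \eqref{all}, each $T\ge1$ and each $c<1$, there are a nonnegative $W$ in the class and an instance with $f=0$, affine sets $\Omega_i$ and a solution $x^*\ne0$, on which the output $x$ of every span algorithm with $T$ rounds satisfies
\begin{align*}
\dist(x,\mathcal C)\ge c\,\mu_T\Vert x^*\Vert.
\end{align*}
The numbers $N$ and $m$ depend on $\rho$, $T$ and $c$.
\end{Theorem}

\section{Unified Distributed Algorithm Attaining the Bound}

\subsection{Algorithm design}
The algorithm combines a local step, which depends on the problem, with a linear network step, which depends on the network class. Let $\alpha>0$ and $\beta\ge0$. Start from $x^{-1}=\mathcal P_\Omega(0)$ and $u^0=p^0=y^0=z^0=0$. At iteration $k\ge0$, agent $i$ computes
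\begin{align}\label{grad}
x_i^k=\mathcal P_{\Omega_i}\Big(\frac{u_i^k+\beta x_i^{k-1}-\alpha\nabla f_i(x_i^{k-1})}{1+\beta}\Big).
\end{align}
If local work is free, it may instead take $\beta=0$ and compute
\begin{align}\label{prox}
x_i^k=\arg\min_{x_i\in\Omega_i}\Big\{\alpha f_i(x_i)+\tfrac12\Vert x_i-u_i^k\Vert^2\Big\}.
\end{align}
The input to the network step is
\begin{align}\label{input}
a^k=\begin{cases}x^k,&\text{for problem \eqref{con}},\\ u^k-x^k,&\text{for problem \eqref{all}}.\end{cases}
\end{align}
For the undirected class, the network step is
\begin{subequations}\label{und}
\begin{align}
p^{k+1}&=2a^k-p^k,\qquad z^{k+1}=2a^k+z^k,\\
u^{k+1}&=p^{k+1}-\frac{I-W}{1+\rho}\,(p^{k+1}+z^{k+1}).
\end{align}
\end{subequations}
For the directed class, it is
\begin{subequations}\label{dir}
\begin{align}
p^{k+1}&=W(2a^k-p^k),\\
y^{k+1}&=W(2a^k+y^k),\qquad z^{k+1}=2a^k+z^k,\\
u^{k+1}&=p^{k+1}+\chi^{-2}(y^{k+1}-z^{k+1}).
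\end{align}
\end{subequations}
Each iteration uses one round, in which an agent sends one vector in \eqref{und} and two in \eqref{dir}. The output after $T$ rounds is $\hat x_T=\frac1{T+1}\sum_{k=0}^Tx^k$. Both versions are span algorithms, since \eqref{prox} is a limit of local projected gradient steps and $\mathcal M_i^k$ is closed.

\begin{Remark}
For consensus, \eqref{und} is a Peaceman--Rachford relative of PG-EXTRA \cite{slwy} and PDMM \cite{shk}, and we do not regard it as a new method. The difference $y-z$ in \eqref{dir} plays the role of the error feedback in \cite{adom,kbgf}. The exact constant comes from pairing it with the reflected state $p$ and the gain $\chi^{-2}$.
\end{Remark}

\subsection{Convergence analysis}
The proof of the following theorem is in Appendix B.

\begin{Theorem}\label{upper}
Let Assumptions 1 and 2 hold. In (i) and (ii), take $\alpha=R/(\tau r)$ for problem \eqref{con} and $\alpha=\tau R/r$ for problem \eqref{all}.
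\begin{enumerate}
\item[(i)] With the local step \eqref{prox}, for all $T\ge0$,
\begin{align*}
\Gap_r(\hat x_T)\le\frac{\tau rR}{2(T+1)}.
\end{align*}
\item[(ii)] With the local step \eqref{grad} and $\beta\ge\alpha\ell$, for all $T\ge0$,
\begin{align*}
\Gap_r(\hat x_T)\le\frac{\tau rR+(\beta/\alpha)R^2}{2(T+1)}.
\end{align*}
\item[(iii)] With the local step \eqref{grad}, any $\alpha>0$ and $\beta>\alpha\ell$, the sequence $x^k$ converges to a solution whenever $\mathcal L$ has a saddle point.
\end{enumerate}
\end{Theorem}

For $\beta=\alpha\ell$, the extra term in (ii) is $\ell R^2/(2(T+1))$, which does not involve the network. Scaling the instance of Theorem \ref{lower} to $\Vert x^*\Vert=R$ and letting $c\to1$ gives the main conclusion.

\begin{Corollary}\label{exact}
For both problems, both network classes, every $\rho\in(0,1)$ and every $T\ge1$,
\begin{align*}
\frac{\tau rR}{6(T+2\tau)}\le\mathcal E_T\le\frac{\tau rR}{2(T+1)},\qquad
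\lim_{T\to\infty}T\mathcal E_T=\frac{\tau rR}{2}.
\end{align*}
\end{Corollary}

The same construction settles the constant for the Lipschitz problem of \cite{sbblm}. The proof is in Appendix C.

\begin{Corollary}\label{lip}
In \eqref{con}, let every $\Omega_i$ be the ball of radius $R_0$ about the origin. Let $f_i$ be convex and $G_i$-Lipschitz on $\mathbb R^m$ with $\frac1N\sum_iG_i^2\le G^2$, and let $\nabla f_i$ in Definition \ref{span} be a subgradient oracle supplied with the instance. Measure the suboptimality of $\frac1N\sum_if_i$ at the average of the outputs. For either network class, the minimax error of span algorithms over all $N$ and $m$ lies between $\mu_TGR_0$ and $\tau GR_0/(2(T+1))$. It is therefore asymptotic to $\tau GR_0/(2T)$.
\end{Corollary}

\begin{Remark}
Parts (i) and (ii) of Theorem \ref{upper} remain valid for \eqref{dir} if $W$ changes at every round within the directed class; see Lemma \ref{energy}. The lower bound uses a fixed network. Thus fixed directed networks are as hard as time-varying directed networks, including the leading constant.
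\end{Remark}

\section{Examples}
We compare these bounds with the consensus algorithms of \cite{hmsr} on two instances that can be solved in closed form. For $f=0$, those algorithms apply projected OGDA or EG to the operator $(x,v)\mapsto(Lx+Lv,-Lx)$.

Suppose that $L\phi=\lambda\phi$, where $|\phi_i|=1$ and $\sum_i\phi_i=0$. Let $\Omega_i$ be the line through $e=(1,0)$ with direction $t_i=(\cos\theta,\phi_i\sin\theta)$. If $\phi$ is complex, take complex lines in $\mathbb C^2\cong\mathbb R^4$. The solution is $x_i^*=e$. Starting from $x=\mathcal P_\Omega(0)$ and $v=0$, the iterates have the form $x_i=e+\eta t_i$ and $v_i=(0,\nu\phi_i)$. The pair $(\eta,\nu)$ starts at $(-\cos\theta,0)$ and follows unconstrained OGDA or EG for the matrix
\begin{align*}
K=\lambda\sin\theta\begin{bmatrix}\sin\theta&1\\-1&0\end{bmatrix}.
\end{align*}
For a fixed step-size $\alpha$, the eigenvalues of $\alpha K$ are $\zeta=\pm\mathrm i\alpha\lambda\theta+O(\theta^2)$. EG multiplies the corresponding mode by $1-\zeta+\zeta^2$. The two multipliers of OGDA are $1-\zeta+O(\zeta^2)$ and $O(\zeta)$.

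\emph{Example 1:} Take the hypercube graph on $\{\pm1\}^\chi$ for an integer $\chi\ge2$, and let $\phi$ be the first coordinate. Then $\lambda=2$ and $\Vert L\Vert=2\chi$. For a run of $k$ iterations, choose $\alpha\lambda\sin\theta=\pi/(2k)$. Then $\eta_j=-\cos(\pi j/(2k))+O(1/k)$ for $j\le k$, so the ergodic average $\hat x$ satisfies
\begin{align*}
\frac{\dist(\hat x,\mathcal C)}{\Vert x^*\Vert}=\sin\theta\,|\hat\eta|=\frac{1+o(1)}{\alpha\lambda k}.
\end{align*}
The step-size conditions of \cite{hmsr} imply $\alpha<1/(2\Vert L\Vert)$ for OGDA, where $T=k$, and $\alpha<1/\Vert L\Vert$ for EG, where $T=2k$. In both cases the ratio is at least $(2-o(1))\chi/T$. With \eqref{grad}, \eqref{und} and $\beta=0$, it is at most $\sqrt\chi/(2(T+1))$.

\emph{Example 2:} Take the directed ring on three agents, which lies outside the assumptions of \cite{hmsr}. Here $\lambda=1-\exp(2\pi\mathrm i/3)$. One multiplier has modulus $1+\alpha|\im\lambda|\theta+O(\theta^2)$, and the initial point excites its mode. So for every $\alpha>0$, the primal iterates of OGDA and EG grow exponentially when $\theta>0$ is small. Instability of saddle-point dynamics on digraphs was observed earlier in \cite{gc}. The matrix $W=I-L/2$ has $\rho=1/2$, and \eqref{grad}, \eqref{dir} with $\beta=0$ give $\dist(\hat x_T,\mathcal C)\le3\Vert x^*\Vert/(2(T+1))$.

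\section{Conclusion}
For span algorithms, set-constrained consensus and resource allocation with identity coupling have the same asymptotic minimax gap. Its constant is $\sqrt\chi/2$ on undirected networks and $\chi/2$ on balanced directed networks, and constant step-sizes attain it. The hard instances are very large. Our results do not determine the best rate on a prescribed graph or in a fixed dimension.

\appendix
We first prove three lemmas. Auxiliary symbols are local to the proof in which they are introduced.

Let $\Sigma=[-\rho,\rho]$ for the undirected class and $\Sigma=\{w\in\mathbb C:|w|\le\rho\}$ for the directed class. Let $\Sigma^\circ=\{w\in\Sigma:|w|<\rho\}$. Let $\mathcal A_k$ be the complex span of the monomials $\lambda^js^l$ with $0\le l\le j\le k$, and let $\mathcal A_k=\{0\}$ for $k<0$. Then $\mathcal A_k\mathcal A_{k'}\subseteq\mathcal A_{k+k'}$. Define
\begin{align*}
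\mathcal Q_T&=\{p\in\mathcal A_T+s\mathcal A_T:\ p(\lambda,0)\equiv1\},\\
q_p(\theta,w)&=\sin\theta\cos\theta\;p(1-w,\sin^2\theta),\\
\mu_T&=\min_{p\in\mathcal Q_T}\ \max_{\theta\in[0,\pi],\,w\in\Sigma}|q_p(\theta,w)|.
\end{align*}

\begin{Lemma}\label{poly}
The numbers $\mu_T$ satisfy \eqref{mu}.
\end{Lemma}

\begin{proof}
Let $q=q_p$ attain the minimum. It is odd and $\pi$-periodic in $\theta$, and $\partial_\theta q(0,w)=1$ for all $w\in\mathbb C$. Put $\kappa=(\tau-1)/(\tau+1)$. Let $\psi(\xi)=\rho(\xi+\xi^{-1})/2$ for the undirected class and $\psi(\xi)=\rho/\xi$ for the directed class. In both cases $\psi$ maps the unit circle into $\Sigma$, and $\psi(\kappa)=1$.

\textbf{Step 1: A Schwarz estimate.} With $\omega=\exp(2\mathrm i\theta)$, set
\begin{align*}
\Psi(\omega,\xi)=\omega^{T+2}\xi^Tq(\theta,\psi(\xi)).
\end{align*}
A monomial $\lambda^js^l$ of $p$ has $j\le T$ and $l\le j+1$. It contributes a constant multiple of
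\begin{align*}
(\omega^2-1)(\omega-1)^{2l}\,\omega^{T+1-l}\,\xi^{T-j}\big(\xi-\xi\psi(\xi)\big)^j.
\end{align*}
So $\Psi$ is a polynomial that vanishes to order at least $T$ at $(0,\kappa)$. It is bounded by $\mu_T$ on the unit torus, and hence on the closed bidisc. Change the second variable to $b(\xi)=(\xi-\kappa)/(1-\kappa\xi)$. The Schwarz lemma on complex lines through the origin gives
\begin{align*}
|\Psi(\omega,\xi)|\le\mu_T\max(|\omega|,|b(\xi)|)^T.
\end{align*}
Since $q$ is odd in $\theta$, for all $\theta\in\mathbb C$ and $0<|\xi|\le1$ we obtain
\begin{align}\label{crude}
|q(\theta,\psi(\xi))|\le\mu_T\,\mathrm e^{2(T+2)|\im\theta|}\,|\xi|^{-T}.
\end{align}
If in addition $|b(\xi)|\le\mathrm e^{-2|\im\theta|}$, then
\begin{align}\label{fine}
|q(\theta,\psi(\xi))|\le\mu_T\,\mathrm e^{4|\im\theta|}\,|\xi|^{-T}.
\end{align}

\textbf{Step 2: The bound for every $T$.} Take $\delta=1/(2T+4\tau)$ and $\xi=(1-\delta)/(1+\delta)$. Then $b(\xi)=(1-\tau\delta)/(1+\tau\delta)\le\mathrm e^{-2\tau\delta}$, so \eqref{fine} applies for $|\theta|\le\tau\delta$. By the convexity of $\operatorname{artanh}$ on $[0,1)$,
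\begin{align*}
\mathrm e^{4\tau\delta}\xi^{-T}\le\mathrm e^{2(T+2\tau)\operatorname{artanh}\delta}\le\mathrm e^{2\operatorname{artanh}(1/2)}=3.
\end{align*}
Cauchy's estimate at $\theta=0$ gives $1\le3\mu_T/(\tau\delta)$, which is the first claim.

\textbf{Step 3: The limit.} Suppose that $T\mu_T\to A<\infty$ along a subsequence. Consider the entire functions
\begin{align*}
F_T(t,\zeta)=Tq\big(t/T,\psi(\mathrm e^{-\zeta/T})\big).
\end{align*}
By \eqref{crude}, $|F_T|\le T\mu_T\,\mathrm e^{6|\im t|+\re\zeta}$ for $\re\zeta\ge0$. In the undirected case, $F_T$ is even in $\zeta$. In the directed case, the maximum principle in $w$ gives $|F_T|\le T\mu_T\,\mathrm e^{6|\im t|}$ for $\re\zeta\le0$. By Montel's theorem, a further subsequence converges locally uniformly to an entire function $F$ with $\partial_tF(0,0)=1$.

Since $b(1)=1$ and $b'(1)=\tau$, we have $T\log|b(\mathrm e^{-\zeta/T})|\to-\tau\re\zeta$. Hence \eqref{fine} yields
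\begin{align*}
|F(t,\zeta)|\le A\,\mathrm e^{\re\zeta}\quad\text{if }\tau\re\zeta>2|\im t|.
\end{align*}
Fix $t$ and $\sigma>2|\im t|/\tau$. The function $F(t,\cdot)$ is bounded on the strip $|\re\zeta|\le\sigma$ in the undirected case, and on the half-plane $\re\zeta\le\sigma$ in the directed case. On the boundary its modulus is at most $A\mathrm e^\sigma$. The Phragm\'en--Lindel\"of principle gives the same bound at $\zeta=0$. Letting $\sigma$ decrease, we get $|F(t,0)|\le A\,\mathrm e^{2|\im t|/\tau}$.

Bernstein's inequality \cite[Ch.~11]{boas} states that an entire function $g$ with $|g(t)|\le A\,\mathrm e^{\gamma|\im t|}$ satisfies $|g'(0)|\le\gamma A$. Therefore $1\le2A/\tau$.
\end{proof}

For a network $W$, let $d_{ij}$ be the length of a shortest directed path from $j$ to $i$.

\begin{Lemma}\label{net}
Let $T\ge1$, let $\varepsilon\in(0,1)$, and let $\mathcal F\subset\Sigma^\circ$ be finite and nonempty. There exist a nonnegative $W$ in the given class, a set $\mathcal V$ of $n\ge(1-\varepsilon)N$ agents, and unit vectors $\phi_i(w)\in\mathbb C^n$ for $i\in\mathcal V$ and $w\in\mathcal F$, whose Gram matrices $\Gamma_{ij}(w)=\langle\phi_i(w),\phi_j(w)\rangle$ have the following properties.
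\begin{enumerate}
\item[(i)] $\Vert\Gamma(w)\Vert\le\varepsilon n$.
\item[(ii)] If $d_{ij}\le T$, then $\Gamma_{ij}$ agrees on $\mathcal F$ with a polynomial $\Phi_{ij}$ of degree at most $d_{ij}$ that satisfies $\Phi_{ij}(1)=1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\textbf{Step 1: Moments with spare mass.} Let $\zeta$ be uniform on a small interval about $0$ in the undirected case, and on a small disc about $0$ in the directed case. Choose it so that $Y_w=w+\zeta(1-w)$ stays in $\Sigma^\circ$ for $w\in\mathcal F$. For $k\ge1$, put $\Phi_k(w)=\mathbb EY_w^k$. This is a polynomial of degree at most $k$, and $\Phi_k(1)=1$.

Consider the convex cone generated by $(1,z,\ldots,z^T)$, $z\in\Sigma^\circ$, in $\mathbb R^{T+1}$ or $\mathbb R\times\mathbb C^T$ respectively. For $w\in\mathcal F$, the vector $(1,\Phi_1(w),\ldots,\Phi_T(w))$ lies in its interior. Otherwise, some nonzero real-linear functional would be nonnegative on the cone and nonpositive at this vector. Then a nontrivial function $c_0+\re\sum_{k=1}^T c_kz^k$ would vanish on the support of $Y_w$, which contains an interval or a disc respectively. This is impossible.

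We may therefore lower the first coordinate slightly. There exist $\delta\in(0,1)$, a finite nonempty $Z\subset\Sigma^\circ$ and weights $c_z(w)\ge0$ such that, for $w\in\mathcal F$ and $1\le k\le T$,
\begin{align}\label{mom}
\sum_{z\in Z}c_z(w)=1-\delta|1-w|,\quad\sum_{z\in Z}c_z(w)z^k=\Phi_k(w).
\end{align}
In the undirected case, also put $\Phi_0(w)=1-\delta(1-w)$. The second identity then holds for $k=0$ too.

\textbf{Step 2: Labels.} For $z\in Z$, we define a random $Q$th root of unity $X_z$. In the undirected case, take $Q=2$ and $\mathbb EX_z=z$. In the directed case, take $Q=2Q'+1$ and
\begin{align*}
\Pr(X_z=\omega)=\frac1Q\Big(1+2\re\sum_{k=1}^{Q'}(z\bar\omega)^k\Big).
\end{align*}
The bracket is a truncated Poisson kernel, so it is positive once $Q'\ge2T$ is large enough. Moreover, $\mathbb EX_z^k=z^k$ for $1\le k\le Q'$.

For an integer $D$ chosen below, let $H$ be the group of arrays $\gamma=(\gamma_{z,l})_{z\in Z,\,1\le l\le D}$ of $Q$th roots of unity, under entrywise multiplication. Let $g\in H$ have independent entries, with $g_{z,l}$ distributed as $X_z$. Every nontrivial character $\vartheta$ of $H$ satisfies $|\mathbb E\vartheta(g)|\le\rho_0$, where $\rho_0=\max_{z\in Z}|z|<\rho$.

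\textbf{Step 3: The network.} Put $\varepsilon_0=(\rho-\rho_0)/3$. By \cite{lps}, there is a degree $d$ such that, for infinitely many $M$, some $d$-regular graph on $M$ vertices has a normalized adjacency matrix $E$ with $\Vert E-J_M\Vert\le\varepsilon_0$. Here $J_M$ is the $M\times M$ averaging matrix. Attach an independent copy $g(y)$ of $g$ to each vertex $y$.

The agents are the pairs $(\gamma,y)$ with $\gamma\in H$, so $N=|H|M$. Define
\begin{align*}
W=(I\otimes E)S(I\otimes E),\quad(Sv)(\gamma,y)=v(\gamma g(y),y).
\end{align*}
The matrix $S$ is a permutation matrix, and it is symmetric when $Q=2$. So $W$ is nonnegative and doubly stochastic, and it is symmetric in the undirected case. Each row and column has at most $d^2$ nonzero entries.

The characters of $H$ split $W$ into orthogonal blocks $E\Delta_\vartheta E$, where $\Delta_\vartheta=\mathrm{diag}(\vartheta(g(y)))$. The trivial block is $E^2$, and $\Vert E^2-J_M\Vert\le\rho$. For the other blocks,
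\begin{align*}
\Vert E\Delta_\vartheta E\Vert&\le\Vert J_M\Delta_\vartheta J_M\Vert+2\varepsilon_0\\
&=\Big|\frac1M\sum_y\vartheta(g(y))\Big|+2\varepsilon_0.
\end{align*}
For fixed $D$ there are finitely many characters. By the law of large numbers, $\Vert W-J\Vert\le\rho$ with probability tending to one as $M\to\infty$.

\textbf{Step 4: Typical agents.} If a walk of length $k$ leads from $(\gamma',y')$ to $(\gamma,y)$, then $\gamma'=\gamma h$ with $h=g(y_1)\cdots g(y_k)$. Here $y_1,\ldots,y_k$ are the vertices visited at odd times by a walk of length $2k$ from $y$ in the graph of $E$. For each $y$ there are at most $d^{2k}$ such sequences, and they do not depend on the labels.

Fix such a sequence with $1\le k\le2T$. The entries $h_{z,1},\ldots,h_{z,D}$ are independent with mean $z^{k'}$. In the directed case, $k'=k$. In the undirected case, $k'\le k$ counts the vertices that occur an odd number of times in the sequence. Put
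\begin{align*}
n_0=2\sum_{k=1}^Td^{2k},\qquad\eta=\delta(1-\rho)/n_0.
\end{align*}
Call $y$ typical if all its sequences of length at most $2T$ satisfy
\begin{align}\label{typ}
\Big|\frac1D\sum_{l=1}^Dh_{z,l}-z^{k'}\Big|\le\eta\quad\text{for all }z\in Z.
\end{align}
Each of these inequalities fails with probability at most $1/(D\eta^2)$, and their number is bounded independently of $D$ and $M$. Choose $D\ge2/(\varepsilon(1-\varepsilon))$ so large that each $y$ is atypical with probability at most $\varepsilon/2$. By Markov's inequality, with probability at least $1/2$ there are at most $\varepsilon M$ atypical vertices. For a large $M\ge4/(\varepsilon(1-\varepsilon))$, fix an outcome with this property and with $\Vert W-J\Vert\le\rho$. Let $\mathcal V$ consist of the agents with typical $y$.

\textbf{Step 5: Exact inner products.} For $i=(\gamma,y)$ and $j=(\gamma',y')$ in $\mathcal V$, put
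\begin{align*}
\Gamma^0_{ij}(w)=\sum_{z\in Z}\frac{c_z(w)}D\sum_{l=1}^D\bar\gamma_{z,l}\gamma'_{z,l}.
\end{align*}
This matrix is positive semidefinite, with diagonal entries $1-\delta|1-w|$. On the set of all agents, the functions $\gamma_{z,l}$ are orthogonal with squared norm $N$. Hence $\Vert\Gamma^0(w)\Vert\le N/D$.

If $1\le d_{ij}\le T$, choose a shortest path and set $\Phi_{ij}=\Phi_{k'}$. Its degree is at most $\max(k',1)\le d_{ij}$. By \eqref{mom} and \eqref{typ}, $|\Gamma^0_{ij}(w)-\Phi_{ij}(w)|\le\eta$. We obtain $\Gamma(w)$ from $\Gamma^0(w)$ by replacing each such entry by $\Phi_{ij}(w)$, the transposed entry by its conjugate, and the diagonal entries by $\Phi_{ii}=1$.

These replacements are consistent. In the undirected case the entries are real, and we use one path for both orders of a pair. In the directed case, $d_{ij}$ and $d_{ji}$ cannot both lie in $[1,T]$. Indeed, a closed walk of length $k\le2T$ through $i$ has $h=1$, and \eqref{typ} would give $|1-z^k|\le\eta<1-\rho$.

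The Hermitian matrix $\Gamma-\Gamma^0$ has diagonal entries $\delta|1-w|\in[n_0\eta,1]$. Each row has at most $n_0$ other nonzero entries, each of modulus at most $\eta$. By diagonal dominance, it is positive semidefinite with norm at most $2$. So $\Gamma(w)$ is the Gram matrix of unit vectors, and $\Vert\Gamma(w)\Vert\le N/D+2\le\varepsilon(1-\varepsilon)N\le\varepsilon n$.
\end{proof}

The last lemma concerns the network steps. Put $B=(I-W)/(1+\rho)$ for \eqref{und} and $B=\chi^{-2}\Pi$ for \eqref{dir}. In both cases, $\tau^{-2}\Pi\preceq B\preceq\Pi$. Let $q^k=-Bz^k$ and $b^k=u^k-a^k$.

\begin{Lemma}\label{energy}
For any input sequence $a^k$, there are numbers $S_k\ge0$ with $S_0=0$ such that, for all $a=Ja$ and $b=\Pi b$,
\begin{align*}
\langle a^k-a,b^k-b\rangle=(U_k+S_k)-(U_{k+1}+S_{k+1}),
\end{align*}
where $U_k=\frac14\Vert Jp^k-a\Vert^2+\frac14\Vert q^k-b\Vert^2_{B^\dagger}$. For \eqref{dir}, this also holds when $W=W_k$ varies within the directed class.
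\end{Lemma}

\begin{proof}
Define
\begin{align*}
h^k=\begin{cases}(\Pi-B)(a^k-p^k),&\text{for \eqref{und}},\\
\Pi(a^k-p^k)-\chi^{-2}\Pi(a^k+y^k),&\text{for \eqref{dir}}.\end{cases}
\end{align*}
In \eqref{dir} we have $Jy^k=Jz^k$. Direct substitution in either step gives
\begin{subequations}\label{ab}
\begin{align}
a^k&=\tfrac12J(p^k+p^{k+1})+\tfrac12B^\dagger(q^k-q^{k+1}),\\
b^k&=\tfrac12J(p^k-p^{k+1})+\tfrac12(q^k+q^{k+1})-h^k.
\end{align}
\end{subequations}
The identity follows with $S_k=\sum_{j<k}\langle a^j,h^j\rangle$. For \eqref{und}, this sum telescopes to $\frac14\Vert p^k\Vert_{\Pi-B}^2\ge0$.

For \eqref{dir}, consider sequences $v^0,\ldots,v^{k-1}$ in the range of $\Pi$. Define $(\mathcal Dv)^0=0$ and $(\mathcal Dv)^{j+1}=W_jv^j$. The operator $\mathcal D$ is nilpotent, and $\Vert\mathcal D\Vert\le\rho$. With $v^j=\Pi a^j$, the recursions read $\Pi p=\mathcal D(2v-\Pi p)$ and $\Pi y=\mathcal D(2v+\Pi y)$. Hence $h=\varphi(\mathcal D)v$, where
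\begin{align*}
\varphi(\zeta)=\frac{1-\zeta}{1+\zeta}-\chi^{-2}\,\frac{1+\zeta}{1-\zeta}.
\end{align*}
For $|\zeta|\le\rho$ we have $|1+\zeta|\le\chi|1-\zeta|$, so
\begin{align*}
\re\varphi(\zeta)=\frac{1-|\zeta|^2}{|1+\zeta|^2}-\frac{1-|\zeta|^2}{\chi^2|1-\zeta|^2}\ge0.
\end{align*}
We finish as in the standard proof of von Neumann's inequality. By the Schwarz integral formula, $\varphi(\mathcal D)$ is the average over $|\zeta|=\rho$ of $\re\varphi(\zeta)\,(\zeta+\mathcal D)(\zeta-\mathcal D)^{-1}$. Writing $v=(\zeta-\mathcal D)v'$ gives
\begin{align*}
\re\langle v,(\zeta+\mathcal D)v'\rangle=\rho^2\Vert v'\Vert^2-\Vert\mathcal Dv'\Vert^2\ge0.
\end{align*}
Thus $S_k=\langle v,\varphi(\mathcal D)v\rangle\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Lemma \ref{poly} gives \eqref{mu}. Fix $\varepsilon\in(0,1)$. The functions $q_p$, $p\in\mathcal Q_T$, lie in a finite-dimensional space of continuous functions, whose unit sphere is equicontinuous. So on a sufficiently fine finite subset $\{(\theta_\nu,w_\nu)\}$ of $[0,\pi]\times\Sigma^\circ$, each $|q_p|$ has maximum at least $(1-\varepsilon)\mu_T$. The sum below is convex in $p$ and linear in the weights. The minimax theorem therefore provides probability weights $\pi_\nu$ with
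\begin{align}\label{dual}
\sum_\nu\pi_\nu|q_p(\theta_\nu,w_\nu)|^2\ge(1-\varepsilon)^2\mu_T^2,\quad\forall p\in\mathcal Q_T.
\end{align}
Discard the zero weights, and apply Lemma \ref{net} to $\mathcal F=\{w_\nu\}$.

The decision space is $\bigoplus_\nu(\mathbb C\oplus\mathbb C^n)$ with $\Vert y\Vert^2=\sum_\nu\pi_\nu\Vert y_\nu\Vert^2$, regarded as a real Euclidean space. All sets below are products over $\nu$, so projections act on each block separately. Formulas are written for one block, with $(\theta,w)=(\theta_\nu,w_\nu)$, $\lambda=1-w$ and $s=\sin^2\theta$. The constants and polynomials in them are the same in all blocks.

Let $e=(1,0)$ in every block, so that $\Vert e\Vert=1$. Define $t_i$ by \eqref{ti} for $i\in\mathcal V$. If $d_{ij}\le T$, then
\begin{align*}
\langle t_i,t_j\rangle=g_{ij}(\lambda,s):=1-s\big(1-\Phi_{ij}(1-\lambda)\big).
\end{align*}
Since $\Phi_{ij}(1)=1$, we have $g_{ij}\in\mathcal A_{d_{ij}}$. Also $g_{ij}(\lambda,0)=1$. Sums over $j$ below run over $\mathcal V$.

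\textbf{Consensus.} Let $\Omega_i$ be $e+\mathbb Ct_i$ in each block for $i\in\mathcal V$, and the whole space for $i\notin\mathcal V$. Then $x_i^*=e$ is a solution, and $\Vert x^*\Vert=\sqrt N$. We claim that for $k\le T$, each $y\in\mathcal M_i^k$ has the form
\begin{align}\label{form}
y=c_0e+\cos\theta\sum_jp_jt_j,\qquad p_j\in\mathcal A_{k-d_{ij}},
\end{align}
with a constant $c_0$ such that $c_0+\sum_jp_j(\lambda,0)\equiv0$.

These vectors form a subspace. By the triangle inequality for $d_{ij}$, it contains the corresponding subspaces of $i$ and its in-neighbors at time $k-1$. For $i\in\mathcal V$,
\begin{align*}
\mathcal P_{\Omega_i}(y)=e+\cos\theta\Big(c_0-1+\sum_jg_{ij}p_j\Big)t_i.
\end{align*}
The bracket lies in $\mathcal A_k$ and equals $-1$ at $s=0$, so the form is preserved. For $i\notin\mathcal V$ the projection is the identity. The claim follows by induction.

Now let $y$ be any vector in $\sum_i\mathcal M_i^T$. By \eqref{form}, in each block $e-y=(p,h)$ for some $h\in\mathbb C^n$, where
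\begin{align*}
p=1-c_0-(1-s)\sum_jp_j\in\mathcal Q_T.
\end{align*}
Put $\eta=\sqrt\varepsilon$ and $h_i=\langle\phi_i(w),h\rangle$. For $i\in\mathcal V$, the squared distance from $y$ to $\Omega_i$ in this block is
\begin{align*}
&|p\sin\theta-h_i\cos\theta|^2+\Vert h\Vert^2-|h_i|^2\\
&\qquad\ge(1-\eta)|q_p|^2+\Vert h\Vert^2-|h_i|^2/\eta,
\end{align*}
by Young's inequality. Lemma \ref{net}(i) gives $\sum_i|h_i|^2\le\varepsilon n\Vert h\Vert^2$ in each block. So at most $\eta n$ agents have $\sum_\nu\pi_\nu|h_i|^2>\eta\sum_\nu\pi_\nu\Vert h\Vert^2$. By \eqref{dual}, at least $(1-\eta)(1-\varepsilon)N$ agents satisfy
\begin{align}\label{far}
\dist(y,\Omega_i)\ge\sqrt{1-\eta}\,(1-\varepsilon)\mu_T.
\end{align}
Take $y$ to be the average of the outputs $x_i\in\Omega_i$. Then
\begin{align*}
\dist(x,\mathcal C)^2=\sum_i\Vert x_i-y\Vert^2\ge(1-\eta)^2(1-\varepsilon)^3\mu_T^2N.
\end{align*}

\textbf{Resource allocation.} Let $\Omega_i$ be $\{y:\langle t_i,y\rangle=\sin\theta\}$ in each block for $i\in\mathcal V$, and $\{0\}$ for $i\notin\mathcal V$. In each block, put $\xi=(I-\Gamma(w)/n)^{-1}\bm 1$ and
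\begin{align*}
x_i^*=\Big(0,\ \xi_i\phi_i-\frac1n\sum_j\xi_j\phi_j\Big),\quad i\in\mathcal V.
\end{align*}
Put $x_i^*=0$ for the other agents. These vectors sum to zero and lie in the sets $\Omega_i$. In each block, their squared norms sum to $\langle\xi,\bm 1\rangle\le n/(1-\varepsilon)$. Thus $0<\Vert x^*\Vert^2\le n/(1-\varepsilon)$.

For $i\in\mathcal V$, we have $\mathcal P_{\Omega_i}(y)=y+(\sin\theta-\langle t_i,y\rangle)t_i$. The same induction shows that each element of $\mathcal M_i^k$, $k\le T$, equals $\sin\theta\sum_jp_jt_j$ with $p_j\in\mathcal A_{k-d_{ij}}$. For an output $x_i\in\Omega_i$ with $i\in\mathcal V$, we also have $\sin\theta\sum_jg_{ij}p_j=\sin\theta$ in each block. Its first coordinate is therefore
\begin{align*}
\sin\theta\cos\theta\Big(1+\sum_j(1-g_{ij})p_j\Big),
\end{align*}
and the bracket lies in $\mathcal Q_T$. Since $\mathcal Q_T$ is convex, \eqref{dual} gives $\Vert\sum_ix_i\Vert\ge(1-\varepsilon)\mu_Tn$. Hence
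\begin{align*}
\dist(x,\mathcal C)=\frac{\Vert\sum_ix_i\Vert}{\sqrt N}\ge(1-\varepsilon)^2\mu_T\Vert x^*\Vert.
\end{align*}
For both problems, a sufficiently small $\varepsilon$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{upper}}
Put $g^k=u^k-x^k$. By \eqref{input}, the pair $(x^k,g^k)$ equals $(a^k,b^k)$ for \eqref{con} and $(b^k,a^k)$ for \eqref{all}. We identify $(x,g)\in\mathcal C\times\mathcal C^\perp$ with $(a,b)$ in the same way.

Step \eqref{grad} says that $g^k-\beta(x^k-x^{k-1})-\alpha\nabla f(x^{k-1})$ lies in the normal cone of $\Omega$ at $x^k$. Convexity and smoothness give
\begin{align*}
f(x^k)-f(x)\le\langle\nabla f(x^{k-1}),x^k-x\rangle+\tfrac\ell2\Vert x^k-x^{k-1}\Vert^2.
\end{align*}
With $\delta=(\beta-\alpha\ell)/2\ge0$, it follows for all $x\in\Omega$ that
\begin{align}\label{loc}
\alpha(f(x^k)-f(x))&\le\langle g^k,x^k-x\rangle-\delta\Vert x^k-x^{k-1}\Vert^2\notag\\
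&\quad+\tfrac\beta2\big(\Vert x^{k-1}-x\Vert^2-\Vert x^k-x\Vert^2\big).
\end{align}
For step \eqref{prox}, the optimality condition gives \eqref{loc} with $\beta=\delta=0$, and smoothness is not needed.

For $x\in\Omega\cap\mathcal C$ and $g\in\mathcal C^\perp$, define $V_k(x,g)=U_k+\frac\beta2\Vert x^{k-1}-x\Vert^2$. Since $\langle g,x\rangle=0$, Lemma \ref{energy} and \eqref{loc} yield
\begin{align}\label{key}
&\alpha(f(x^k)-f(x))-\langle g,x^k\rangle+\delta\Vert x^k-x^{k-1}\Vert^2\notag\\
&\qquad\le(V_k+S_k)-(V_{k+1}+S_{k+1}).
\end{align}

\textbf{Parts (i) and (ii).} Take $x=x^*$ and $g=\alpha v$ with $\Vert v\Vert\le r$. Note that $\Vert x^{-1}-x^*\Vert\le R$. Summing \eqref{key} over $0\le k\le T$ and using convexity, we get
\begin{align*}
\mathcal L(\hat x_T,v)-f(x^*)\le\frac{U_0+\beta R^2/2}{\alpha(T+1)}.
\end{align*}
Here $U_0\le(R^2+\tau^2\alpha^2r^2)/4$ for \eqref{con}, and $U_0\le(\alpha^2r^2+\tau^2R^2)/4$ for \eqref{all}. With the stated step-sizes, $U_0/\alpha\le\tau rR/2$ in both cases. Maximizing over $v$ proves both bounds.

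\textbf{Part (iii).} Now $\delta>0$ and $\beta>0$. Let $\mathcal S$ be the set of pairs $(x,\alpha v)$ such that $(x,v)$ is a saddle point. For a pair in $\mathcal S$, the left side of \eqref{key} is at least $\delta\Vert x^k-x^{k-1}\Vert^2$. Hence $V_k+S_k$ converges and $x^k-x^{k-1}\to0$. Moreover, $x^k$, $Jp^k$, $q^k$ and $S_k$ are bounded.

By \eqref{ab}, the sequence $a^k$ and the partial sums of $\Pi a^k$ are bounded. The partial sums of $h^k$ are bounded as well. For \eqref{und}, they equal $\frac12(\Pi-B)p^k$, which is controlled by $S_k$. For \eqref{dir}, $h$ is the convolution of $\Pi a$ with a summable sequence of matrices, because $\Vert W^j\Pi\Vert\le\rho^j$ and $\varphi$ has bounded Taylor coefficients. It follows that $b^k$ is bounded.

Let $x$ be a cluster point of $x^k$. Since $x^k-x^{k-1}\to0$, there are integer intervals $I_j$, whose lengths and left endpoints tend to infinity, with $\max_{k\in I_j}\Vert x^k-x\Vert\to0$. Pass to a subsequence on which the averages of $(a^k,b^k)$ over $I_j$ converge to some $(a,b)$. Averaging \eqref{ab} shows that the averages of $(Jp^k,q^k)$ also converge to $(a,b)$. So $(a,b)$ corresponds to a pair $(x,g)\in(\Omega\cap\mathcal C)\times\mathcal C^\perp$. Averaging \eqref{loc} gives $\alpha(f(x)-f(x'))\le\langle g,x-x'\rangle$ for all $x'\in\Omega$. Thus $(x,g)\in\mathcal S$.

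Suppose that $(x,g)$ and $(x',g')$ arise in this way from two cluster points. The numbers $S_k$ do not depend on the pair, so $V_k(x,g)-V_k(x',g')$ converges. This difference is an affine function of $(Jp^k,q^k,x^{k-1})$. Averaging it over the two families of intervals shows that its limit equals both $-\Delta$ and $\Delta$, where
\begin{align*}
\Delta=\tfrac14\Vert a-a'\Vert^2+\tfrac14\Vert b-b'\Vert_{B^\dagger}^2+\tfrac\beta2\Vert x-x'\Vert^2.
\end{align*}
Hence $x=x'$, and $x^k$ converges to a solution. \hfill$\square$

\subsection{Proof of Corollary \ref{lip}}
The proof of Theorem \ref{upper}(i) does not use smoothness. The point \eqref{prox} lies in $\mathcal M_i^k$, being a limit of local projected subgradient steps. Take $R=\sqrt NR_0$ and $r=\sqrt NG$. The Cauchy--Schwarz inequality gives $f(Jx)\le f(x)+r\dist(x,\mathcal C)$. Dividing the bound of Theorem \ref{upper}(i) by $N$ proves the upper bound.

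For the lower bound, we may assume by scaling that $R_0=1$. Let $\Omega_i'$ be the sets of the consensus instance in Appendix A, and put $f_i=G\dist(\cdot,\Omega_i')$. The minimum over the unit ball is zero and is attained at $e$. At each point $y$, choose the subgradient that is a real multiple of $y-\mathcal P_{\Omega_i'}(y)$. Projection onto the ball only rescales a vector. So all memories keep the form \eqref{form}, and \eqref{far} applies to the average output and the sets $\Omega_i'$. The error is at least $(1-\sqrt\varepsilon)^{3/2}(1-\varepsilon)^2G\mu_T$. Let $\varepsilon\to0$. \hfill$\square$

\end{document}
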